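# Excess-Variance Regret Bounds for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with $K$ actions whose mean loss belongs to a known class of $N$ functions. Neu, Papini and Schwartz (2024) proved the first-order regret bound $O(\sqrt{KL^*\log N}+K\log N)$, where $L^*$ is the loss of the optimal policy. We sharpen this bound. Our leading term is $\sqrt{V\log N}$, where $V$ adds up the amounts by which the variances of the actions exceed their suboptimality gaps. The remaining terms are bounded both by the first-order rate and, up to logarithms, by $K$ plus the eluder dimension $d$. The algorithm is told neither $L^*$ nor anything about the noise. In terms of the total variance $\Lambda$, its regret is $\widetilde O(\sqrt{K\Lambda}+d)$ for $K\le d$, which answers a question of Jia, Qian, Rakhlin and Wei (2024). We also improve the known rate $\widetilde O(d\sqrt\Lambda+d)$ for large action sets to $\widetilde O(\sqrt{d\Lambda}+d)$. Both rates match known lower bounds up to logarithms. The main tool is a least-squares confidence set whose sample weights are calibrated online against all pairs of models.

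**Keywords:** contextual bandits, first-order regret bounds, variance-dependent regret bounds, eluder dimension, calibration.

## 1. Introduction

We present regret bounds for realizable contextual bandits that adapt to small losses and to small noise at the same time. Our starting point is the optimistic information-directed sampling (OIDS) method of Neu, Papini and Schwartz (2024). Its strongest general guarantee is of order $\sqrt{KL^*\log N}+K\log N$. This improves on the worst case only when the optimal loss is close to zero. If the losses are almost noiseless but lie near $1/2$, the bound still grows as $\sqrt T$.

One cannot simply replace $L^*$ by the total variance $\Lambda$. Jia et al. (2024) showed that the eluder dimension $d$ must then enter, and that $\sqrt{\min\{K,d\}\Lambda}+d$ is the best possible rate when $d\le\sqrt{KT}$. They attained $\sqrt{K\Lambda}+d$ when the variance is announced before each round, and left the case of unknown variances open. To our knowledge, the best variance-dependent bound for that case has remained $d\sqrt\Lambda+d$.

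Our main contribution is one algorithm whose regret is of order

$$
\sqrt{V\log N}+K\log N+\min\Big\{\sqrt{KG\log N},\; d\log T\log(NT)\Big\}.
$$

Here $V\le K\min\{L^*,\Lambda\}$ is the *excess variance*, and $G\le L^*$ is the optimal loss measured from the lowest value that the class allows. Up to a universal constant, this is never worse than the bound of Neu et al., and it can be smaller by a power of $T$. It also gives the rate $\sqrt{K\Lambda}+d$ for $K\le d$ with unknown variances. A second, simpler algorithm gives $\sqrt{d\Lambda}+d$ for any number of actions.

The new ingredient is a way of weighting samples in least squares. With known variances one would discount the noisy rounds. We instead choose the weights so that, for every pair of models, the retained data on which they disagree has a small average squared residual. The discarded weight is charged to the squared residuals themselves. The construction adapts defensive forecasting (Vovk, Takemura and Shafer, 2005) and multicalibration (Hébert-Johnson et al., 2018; Gupta et al., 2022).

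Our sampling rule does not minimize an information ratio. It is a version of Exp4 (Auer et al., 2002) with loss predictions (Rakhlin and Sridharan, 2013; Wei, Luo and Agarwal, 2020) and downward-biased estimates (Kocák et al., 2014). Suppressing unlikely actions to obtain first-order bounds goes back to Allenberg et al. (2006) and Allen-Zhu, Bubeck and Li (2018). The closest rules that we know are those of Zhang (2026), who subtracts an offset from the action probabilities in multi-armed bandits, and Marinov (2026), who combines damped play with clipped importance weights. We use the subtraction to cancel variance against suboptimality gaps.

**Notation.** We write $(x)_+=\max\{x,0\}$ and $\langle u,v\rangle=\sum_a u(a)v(a)$. The symbol $O$ hides universal constants, and $\widetilde O$ also hides powers of $\log N$ and $\log T$.

## 2. Preliminaries

The learner knows the horizon $T\ge16$, an action set $\mathcal A$ of size $K\ge2$, a parameter set $\Theta$ of size $N\ge2$, and a function $\ell:\Theta\times\mathcal X\times\mathcal A\to[0,1]$. The true parameter $\theta_0\in\Theta$ is unknown. Round $t$ proceeds as follows.

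- Depending arbitrarily on the past, the environment picks a context $X_t$. For each action $a$, it also picks a distribution $p_t(a)$ on $[0,1]$ with mean $\ell(\theta_0,X_t,a)$.
- The learner sees only $X_t$, and draws $A_t$ from a distribution $\pi_t$ of its choice.
- The learner incurs and observes $L_t\sim p_t(A_t)$.

Thus only the means are modeled. The variance $\sigma_t^2(a)$ of $p_t(a)$ may depend on the action and the history, and is never revealed. This includes the bounded-loss setting of Neu et al., as well as the weak and strong adversaries of Jia et al. The expectation $\mathbb E_t$ conditions on everything that precedes the draw of $A_t$.

Write $\ell_t(\theta,a)=\ell(\theta,X_t,a)$. Let $a_t^*(\theta)$ minimize this over $a$, and let $\ell_t^*(\theta)$ be the minimum. The gap of action $a$ is $r_t(a)=\ell_t(\theta_0,a)-\ell_t^*(\theta_0)$, and $r_t(\pi)=\langle\pi,r_t\rangle$. The regret is $R_T=\mathbb E\sum_{t\le T}r_t(\pi_t)$.

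The usual measures of difficulty are

$$
L^*=\sum_t\ell^*_t(\theta_0),\qquad \Lambda=\sum_t\max_a\sigma_t^2(a),\qquad \Lambda^\circ=\sum_t\sigma_t^2(A_t).
$$

Ours are $V=\sum_tV_t$, $G=\sum_tG_t$ and $V^\circ$, where

$$
V_t=\sum_a\big(\sigma_t^2(a)-r_t(a)\big)_+,\qquad G_t=\ell_t^*(\theta_0)-\min_{\theta\in\Theta}\ell_t^*(\theta),\qquad V^\circ=\sum_t\big(\sigma_t^2(A_t)-r_t(A_t)\big)_+ .
$$

The variance of a $[0,1]$-valued variable is at most its mean, so $\sigma_t^2(a)-r_t(a)\le\ell_t^*(\theta_0)$. Hence

$$
V\le K\min\{L^*,\Lambda\},\qquad G\le L^*,\qquad V^\circ\le\min\{L^*,\Lambda^\circ\}. \tag{1}
$$

For $z\in\mathcal X\times\mathcal A$, put $e_\theta(z)=\ell(\theta,z)-\ell(\theta_0,z)$. Call $(z_i,\theta_i)_{i\le n}$ an *eluder sequence* if there is $\alpha\ge1/(4T)$ such that, for all $i$,

$$
|e_{\theta_i}(z_i)|>\alpha\qquad\text{and}\qquad\sum_{j<i}e_{\theta_i}(z_j)^2\le\alpha^2 .
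$$

Let $d$ be the greatest length of such a sequence, or $1$ if there is none. For a nontrivial class, this is at most the eluder dimension of Russo and Van Roy (2013) at scale $1/(4T)$, which allows arbitrary pairs of functions.

## 3. Two kinds of instance-dependent guarantees

Our result joins two lines of work, which we now review.

### 3.1 First-order bounds

Allen-Zhu et al. (2018) obtained a first-order bound for adversarial contextual bandits, with $\log(NT)$ in place of $\log N$. Foster and Krishnamurthy (2021) obtained one under realizability by a reduction to log-loss regression. Theorem 2 of Neu et al. (2024) states that OIDS, tuned with a number $\bar L\ge\mathbb E L^*$, satisfies

$$
R_T\le\sqrt{(2500K+540)\bar L\log N}+(1250K+270)\log N. \tag{2}
$$

Recent work removes the logarithm for multi-armed bandits (Zhang, 2026) and achieves oracle efficiency for agnostic i.i.d. problems (Marinov, 2026). These first-order bounds depend on the size of the losses and do not improve when the noise is small.

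### 3.2 Variance-dependent bounds

For linear classes, Zhao et al. (2023) adapt to unknown variances at a nearly optimal rate. For general classes, the sharp rates have required extra information. The table omits logarithms, and the precise variant of the eluder dimension differs between papers.

| Work | Extra information | Regret |
|---|---|---|
| Pacchiano (2025); Ye et al. (2025); Li and Gu (2025) | noise levels revealed | $\sqrt{d\Lambda}+d$ |
| Jia et al. (2024) | variances revealed, or a Gaussian model class | $\sqrt{K\Lambda}+d$ |
| Wang et al. (2024) | a class containing the loss distribution | $\sqrt{d\Lambda^\circ}+d$ |
| Jia et al. (2024); Pacchiano (2025); Ye et al. (2025) | none | $d\sqrt{\Lambda^\circ}+d$ |
| **Theorem 1** | none | $\sqrt V+K+\min\{\sqrt{KG},d\}$ |
| **Theorem 2** | none | $\sqrt{dV^\circ}+d$ |

## 4. Optimism with calibrated confidence sets

### 4.1 The confidence sets

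Fix $\delta\in(0,1)$ and define

$$
\mathcal S=\{1,\tfrac12,\tfrac14,\dots\}\cap[1/T,1],\qquad J=|\mathcal S|,\qquad \iota=\log(NJ^2/\delta),\qquad D_\delta=13000\,dJ\iota .
$$

The quantity $D_\delta$ is used only in the analysis.

We maintain sets $\Theta=\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$. In each round, the procedure receives a number $U_t\in[0,1]$ that is fixed after $A_t$ is drawn and before $L_t$ is seen. Define the lower confidence bound, the width and the residual by

$$
m_t(a)=\min_{\theta\in\mathcal C_t}\ell_t(\theta,a),\qquad W_t=\max_{\theta\in\mathcal C_t}\ell_t(\theta,A_t)-m_t(A_t),\qquad Y_t=L_t-m_t(A_t).
$$

Round $t$ has *scale* $\tau\in\mathcal S$ if $\tau/2<W_t\le\tau$. A round without a scale has $W_t<1/T$.

We run a separate regression for each $(\tau,\lambda)\in\mathcal S^2$, and suppress these two indices. The regression keeps a score $S(\theta)$ for each parameter, initially $0$. It also keeps an account $P_\emptyset$, and an account $P_{\theta\theta'}$ for each unordered pair of distinct parameters. All accounts start at $1$.

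The regression acts only in rounds of scale $\tau$. Before seeing $L_t$, it computes

$$
M_t(\theta,\theta')=\mathbb I\{\theta,\theta'\in\mathcal C_t\}\,\frac{\big(\ell_t(\theta,A_t)-\ell_t(\theta',A_t)\big)^2}{\tau^2},\qquad
\omega_t=\frac{U_tP_\emptyset}{P_\emptyset+\sum_{\{\theta,\theta'\}}P_{\theta\theta'}M_t(\theta,\theta')}. \tag{3}
$$

After seeing $L_t$, it sets $\zeta_t=(\lambda Y_t^2-\tau)/4$ and updates

$$
\begin{aligned}
P_{\theta\theta'}&\leftarrow P_{\theta\theta'}\big(1+\omega_tM_t(\theta,\theta')\zeta_t\big),\\
P_\emptyset&\leftarrow P_\emptyset\big(1-(U_t-\omega_t)\zeta_t\big),\\
S(\theta)&\leftarrow S(\theta)+\omega_t\big(\ell_t(\theta,A_t)-L_t\big)^2 .
\end{aligned}
$$

Each pair bets that the retained data separating it is noisy. The account $P_\emptyset$ bets that the discarded data is quiet. The weight (3) makes these bets cancel, whatever the outcome.

Finally, $\mathcal C_{t+1}$ consists of those $\theta\in\mathcal C_t$ that satisfy

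$$
S(\theta)\le\min_{\theta'\in\mathcal C_t}S(\theta')+66\,\tau\iota/\lambda \tag{4}
$$

in all $J^2$ regressions. If no parameter qualifies, we keep $\mathcal C_{t+1}=\mathcal C_t$.

### 4.2 The policy

The algorithm is a sequence of runs. Each run has a budget $B$ and a mode $\chi\in\{1,\frac12\}$. It accumulates an observable cost $c_t$ that certifies its regret, much as the mixability gap does in AdaHedge (de Rooij et al., 2014). Mode $1$ never plays very unlikely actions. Mode $\frac12$ plays them often enough to shrink the confidence set.

**Algorithm 1.** For $k=0,1,2,\dots$, let $B_k=2^k\cdot32K\log N$. Execute $\mathrm{Run}(B_k,1)$ and then $\mathrm{Run}(B_k,\frac12)$. Stop when $T$ rounds have been played in total.

**Procedure $\mathrm{Run}(B,\chi)$.** Set $\eta=(\log N)/B$ and $\gamma=8\eta$. Start fresh confidence sets with $\delta=1/(32T)$. Number the rounds of the run from $1$, and repeat the following steps.

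1. Observe $X_t$ and form the distribution
$$Q_t^+(\theta)\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_s(a_s^*(\theta))-\eta\, m_t(a_t^*(\theta))\Big),\qquad\theta\in\Theta .$$
2. Let $q_t(a)=Q_t^+\{\theta:a_t^*(\theta)=a\}$ and $\tilde q_t(a)=q_t(a)-\chi\min\{q_t(a),2\gamma\}$.
3. Let $Z_t=\sum_a\tilde q_t(a)$, and draw $A_t$ from $\pi_t=\tilde q_t/Z_t$.
4. Set $U_t=\gamma Z_t/\max\{\tilde q_t(A_t),\gamma\}$, observe $L_t$, and update the confidence set.
5. Set
$$\hat\ell_t(a)=m_t(a)+\mathbb I\{A_t=a\}\frac{U_tY_t}{\gamma},\qquad c_t=\langle\pi_t-q_t,m_t\rangle+\Big(1-\frac{q_t(A_t)U_t}{\gamma}\Big)Y_t+\frac38U_tY_t^2 .$$
6. If $\sum_{s\le t}c_s>B$, the budget is *exhausted* and the run ends.

Every run has $K\gamma\le\frac14$. Therefore $Z_t\ge\frac12$, and the policy is well defined.

## 5. Main results

We have not optimized the constants in the following statements.

### 5.1 Excess-variance bounds

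**Theorem 1.** *There is a universal constant $C$ such that, for every $\theta_0\in\Theta$ and every environment, Algorithm 1 satisfies*

$$
R_T\le C\,\mathbb E\Big[\sqrt{V\log N}+K\log N+\min\Big\{\sqrt{KG\log N},\;d\log T\log(NT)\Big\}\Big].
$$

The proof is in Section 6.1. Combining the theorem with (1) and Jensen's inequality gives the following.

**Corollary 1.** *Algorithm 1 satisfies both*

$$
R_T=O\Big(\sqrt{K\,\mathbb E[L^*]\log N}+K\log N\Big)
$$

*and*

$$
R_T=O\Big(\sqrt{K\,\mathbb E[\Lambda]\log N}+K\log N+d\log T\log(NT)\Big).
$$

The first bound recovers (2) up to a constant, with no additional logarithm and no knowledge of $L^*$. The second is the unknown-variance bound sought by Jia et al. (2024, Section 3.1) for $K\le d$.

For a comparison, take $K=2$, $L^*\asymp T$, $\Lambda\asymp T^{1/2}$, $d\asymp T^{1/4}$, and $N$ polynomial in $T$. Both (2) and $d\sqrt\Lambda+d$ are then of order at least $T^{1/2}$. Theorem 1 gives $\widetilde O(T^{1/4})$.

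The theorem is also stronger than its corollary. An action contributes nothing to $V$ in any round where its variance is below its gap. If only one action is noisy, the leading term has no factor $K$.

### 5.2 Large action sets

**Theorem 2.** *Run the confidence sets of Section 4.1 with $U_t=1$, and play $A_t\in\arg\min_a m_t(a)$. With probability at least $1-2\delta$,*

$$
\sum_{t=1}^Tr_t(A_t)\le31\sqrt{D_\delta V^\circ}+96D_\delta .
$$

Since $V^\circ\le\Lambda^\circ$, this removes a factor $\sqrt d$ from the leading term of the earlier unknown-variance bounds. The proof is in Section 6.2.

### 5.3 Lower bounds

Jia et al. (2024, Theorem 4.1) prove the following. For all $K,d\ge2$, $\sigma\in[0,1]$ and $T$, there is a problem with at most $K$ actions, eluder dimension at most $d$ and variances at most $\sigma^2$ on which every algorithm has regret

$$
\Omega\Big(\sqrt{\min\{K,d\}\sigma^2T}+\min\{d,\sqrt{KT}\}\Big).
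$$

For $K\le T$, this is matched up to logarithms by Theorem 1 when $K\le d$, and by Theorem 2 when $K>d$. They also prove the lower bound $\Omega(\min\{\sqrt{d\Lambda^\circ}+d,\sqrt{KT}\})$ for variances that depend on the chosen action. The better of our two theorems matches that bound up to logarithms as well.

The next result shows that two features of Theorem 1 are necessary. It is proved in Appendix A.

**Proposition 1.**

*(a) Let $g\in(0,\frac12]$, let $n$ divide $T$, and suppose that $\bar d=n(K-1)\le\sqrt{KgT}$. There is a family of instances with $N=\bar d+1$, $d\le\bar d$, $V=0$ and $G\le gT$ on which every algorithm has worst-case regret at least $\bar d/4$.*

*(b) Let $K=2$ and $T=n^4$ for an integer $n\ge2$. There is a family of instances with $N=n+1$, $G\le T^{3/4}$ and $\sum_t\sigma_t^2(a_t^*(\theta_0))\le T^{3/4}$ on which every algorithm has worst-case regret at least $\sqrt T/100$.*

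By (a), the term $\min\{\sqrt{KG},d\}$ is needed even without noise. By (b), $V$ cannot be replaced by $K$ times the total variance of the optimal actions, since that would give regret $\widetilde O(T^{3/8})$.

## 6. Analysis

This section derives both theorems from three lemmas, which are proved in Appendix B. Throughout, let

$$
w_t(a)=\ell_t(\theta_0,a)-m_t(a).
$$

When $\theta_0\in\mathcal C_t$, we have $w_t(a)\in[0,1]$ for all $a$, and $w_t(A_t)\le W_t$. The core of the analysis is the following bound on the widths.

**Lemma 1.** *Run the procedure of Section 4.1 for at most $T$ rounds, with any adaptive choice of actions and of the numbers $U_t$. There is a stopping time $\hat T$, finite with probability at most $\delta$, with the following property. In every round $n\le\hat T$ we have $\theta_0\in\mathcal C_n$, and*

$$
\sum_{t\le n}U_tW_t\le\frac53\lambda\sum_{t\le n}U_tY_t^2+\frac{D_\delta}{\lambda}\qquad\text{for all }\lambda\in\mathcal S .
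$$

The point is that the coefficient of the squared residuals does not involve $d$.

### 6.1 The proof of Theorem 1

First consider a single run $\mathrm{Run}(B,\chi)$, conditioned on the history at its start. Write $D=D_{1/(32T)}$, so that $D=O(d\log T\log(NT))$.

**Lemma 2.** *The expectation of $\sum_tr_t(\pi_t)$ over the run is at most $3B$.*

It remains to show that a large budget is rarely exhausted. Define $H_t=\mathbb E_t[U_tY_t^2]$ and

$$
c_t'=\begin{cases}c_t&\text{if }\chi=1,\\ c_t-3U_tw_t(A_t)+\frac12U_tY_t^2&\text{if }\chi=\frac12.\end{cases}
$$

**Lemma 3.** *If $\theta_0\in\mathcal C_t$, then*

$$
\mathbb E_tc_t'\le2K\gamma\, r_t(\pi_t)+\gamma V_t+2K\gamma G_t\,\mathbb I\{\chi=1\}-\tfrac18H_t .
$$

*Moreover, $|c_t'-\mathbb E_tc_t'|\le14$ and $\mathbb E_t(c'_t-\mathbb E_tc_t')^2\le64KH_t$.*

Consider the following three events, where the sums are over the run.

1. The time $\hat T$ is infinite.
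2. $\sum_tr_t(\pi_t)\le96B$.
3. $\sum_{t\le\hat T}(c_t'-\mathbb E_tc_t')\le\frac18\sum_{t\le\hat T}H_t+2048K$.

Each fails with probability at most $1/32$. For the first, use Lemma 1. For the second, use Lemma 2 and Markov's inequality. For the third, use Lemma 3 and Freedman's inequality (Lemma 6) with $\kappa=1/(512K)$ and $x=4$.

Suppose that all three events hold. We have $2K\gamma\cdot96B=1536K\log N$ and $2048K\le2960K\log N$. Also, $V_t$ and $G_t$ are nonnegative, so their sums over the run are at most the totals $V$ and $G$ over all $T$ rounds. Lemma 3 therefore gives

$$
\sum_tc_t'\le4500K\log N+\gamma V+2K\gamma G\,\mathbb I\{\chi=1\}. \tag{5}
$$

In mode $\frac12$, Lemma 1 with $\lambda=1/16$ gives

$$
\sum_t(c_t-c_t')\le3\sum_tU_tW_t-\frac12\sum_tU_tY_t^2\le48D. \tag{6}
$$

If the budget is exhausted, then $B<\sum_tc_t$. Substitute $\gamma=8(\log N)/B$ in (5), and note that $B\le u+v/B$ implies $B\le u+\sqrt v$ for $u,v\ge0$. Together with (6), this yields $B\le B^*_\chi$, where

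$$
B^*_\chi=4500K\log N+\sqrt{8V\log N}+\begin{cases}4\sqrt{KG\log N}&\text{if }\chi=1,\\ 48D&\text{if }\chi=\frac12.\end{cases}
$$

We have shown that, given the history at the start of a run,

$$
\mathbb P\big[\text{the budget is exhausted and }B>B_\chi^*\big]\le\tfrac3{32}. \tag{7}
$$

We now combine the runs. Let $B^*=\min\{B_1^*,B_{1/2}^*\}$, and let $s_k$ be the probability that $\mathrm{Run}(B_k,1)$ is started. Level $k+1$ starts only if both runs of level $k$ exhaust their budgets. By (7),

$$
s_{k+1}\le\mathbb P[B_k\le B^*]+\tfrac3{16}s_k .
$$

The sum $\Gamma=\sum_kB_ks_k$ is finite, because every run lasts at least one round. Multiply the last display by $B_{k+1}=2B_k$ and sum over $k$. Since $\sum_{k:B_k\le B^*}B_k\le2B^*$, we obtain

$$
\Gamma\le32K\log N+4\,\mathbb EB^*+\tfrac38\Gamma .
$$

By Lemma 2, $R_T\le6\Gamma\le10\,(32K\log N+4\,\mathbb EB^*)$. This proves the theorem. ∎

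### 6.2 The proof of Theorem 2

Let $\xi_t=L_t-\ell_t(\theta_0,A_t)$ and $\mathsf W=\sum_tW_t$. Apply Lemma 6 with $\kappa=1$ to the differences $\xi_t^2-\sigma_t^2(A_t)$, conditioning also on $A_t$. Their conditional variances are at most $\sigma_t^2(A_t)$. With probability at least $1-2\delta$, we thus have both $\hat T=\infty$ and $\sum_t\xi_t^2\le2\Lambda^\circ+\iota$.

On this event, $m_t(A_t)\le m_t(a^*_t(\theta_0))\le\ell_t^*(\theta_0)$, so $r_t(A_t)\le w_t(A_t)\le W_t$. In particular, $\Lambda^\circ\le V^\circ+\mathsf W$. Since $Y_t=\xi_t+w_t(A_t)$,

$$
\sum_tY_t^2\le2\sum_t\xi_t^2+2\mathsf W\le4V^\circ+6\mathsf W+2\iota .
$$

For $\lambda\in\mathcal S$ with $\lambda\le1/16$, Lemma 1 now gives $\mathsf W\le\frac58\mathsf W+7\lambda V^\circ+2D_\delta/\lambda$. Hence

$$
\mathsf W\le19\lambda V^\circ+6D_\delta/\lambda .
$$

Choose the largest $\lambda\in\mathcal S$ that is at most $\min\{1/16,\sqrt{D_\delta/V^\circ}\}$. It exists because $T\ge16$ and $V^\circ\le T$. Then $\lambda V^\circ\le\sqrt{D_\delta V^\circ}$ and $D_\delta/\lambda\le\max\{16D_\delta,2\sqrt{D_\delta V^\circ}\}$. The claim follows from $\sum_tr_t(A_t)\le\mathsf W$. ∎

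## 7. Discussion

We have shown that one algorithm attains both the first-order rate and the variance-dependent rate, without any information about the noise. We close with the limits of these results.

**Relation to information-directed sampling.** We improve the worst-case and first-order guarantees of OIDS for finite classes and bounded losses, at the price of a larger constant. OIDS can also exploit actions that are informative but never optimal. Algorithm 1 does not play such actions. It would be interesting to find an information ratio that yields Theorem 1.

**Computation.** The confidence sets keep an account for every pair of models, so a round takes time polynomial in $N$, $K$ and $\log T$. We do not know whether a regression oracle suffices.

**Logarithmic factors.** Our claims of optimality ignore powers of $\log N$ and $\log T$. The horizon appears explicitly only in the eluder term of Theorem 1, and we do not know the best logarithmic factor there.

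## Appendix A. Examples

The two examples below prove Proposition 1. In both, there are $n$ contexts, and each is shown $T/n$ times in a fixed order. The first example rescales a construction of Jia et al. (2024). The second is related to an example of Ye et al. (2025), which shows that the variance of the optimal action alone does not control the regret.

### A.1 A hidden good action

One safe action always has loss $g$. In the null model, the other $K-1$ actions always have loss $1$. For each of the $\bar d$ pairs $(i,a)$ of a context and an unsafe action, there is a model that changes the loss of this one pair to $0$.

All losses are deterministic, so $V=0$. Also $G_t\le g$. The parameters in an eluder sequence are distinct and differ from $\theta_0$, so $d\le N-1=\bar d$.

Suppose that, under the null model, every pair is tried with probability at least $1/2$. Then the regret under that model is at least $(1-g)\bar d/2\ge\bar d/4$.

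Otherwise, some pair is never tried with probability at least $1/2$. The same holds under the model for that pair, because the observations agree until it is tried. The regret under this model is at least

$$
\frac{gT}{2n}\ge\frac{\bar d^{\,2}}{2nK}\ge\frac{\bar d}4 .
$$

This proves part (a). ∎

### A.2 A noisy suboptimal action

Let $\varepsilon=1/(4n)$. The safe action has deterministic loss $1/2$. In the null model, the other action has Bernoulli loss with mean $1/2+\varepsilon$. Model $i$ changes this mean to $1/2-\varepsilon$ in context $i$. In every model, both $G$ and the total variance of the optimal actions are at most $T/(4n)$.

Let $N_i$ count the plays of the noisy action in context $i$. If $\mathbb E_{\rm null}N_i\ge n^2$ for all $i$, the regret under the null model is at least $\varepsilon n^3=\sqrt T/4$.

Otherwise, fix $i$ with $\mathbb E_{\rm null}N_i<n^2$. The relative entropy between the two Bernoulli laws is $2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. By the chain rule, $\mathrm{KL}(\mathbb P_{\rm null}\|\mathbb P_i)\le1$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ gives

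$$
\mathbb P_{\rm null}[N_i>n^3/2]+\mathbb P_i[N_i\le n^3/2]\ge\frac1{2e}.
$$

Each event causes regret at least $\varepsilon n^3/2=\sqrt T/8$ in its model. One of the two models therefore has regret at least $\sqrt T/(32e)$. This proves part (b). ∎

## Appendix B. Technical proofs

### B.1 Analysis of the confidence sets: the proof of Lemma 1

We begin with the calibration property. It holds for every sequence of observations.

**Lemma 4.** *Fix a regression $(\tau,\lambda)$, a round $n$ and a pair $\{\theta,\theta'\}$, and write $M_t=M_t(\theta,\theta')$. With sums over the rounds $t\le n$ of scale $\tau$,*

$$
3\lambda\sum\omega_tM_tY_t^2\le5\tau\sum\omega_tM_t+32\log N, \tag{8}
$$

$$
3\tau\sum(U_t-\omega_t)\le5\lambda\sum(U_t-\omega_t)Y_t^2+32\log N. \tag{9}
$$

*Proof.* We have $M_t\in[0,1]$, $0\le\omega_t\le U_t\le1$ and $|\zeta_t|\le1/4$, so the accounts stay positive. By (3),

$$
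\omega_t\sum_{\{\theta,\theta'\}}P_{\theta\theta'}M_t(\theta,\theta')=(U_t-\omega_t)P_\emptyset .
$$

The sum of the accounts therefore never changes. It starts at $1+\binom N2\le N^2$, so the logarithm of each account is at most $2\log N$.

For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$. Also $\zeta_t^2\le(\lambda Y_t^2+\tau)/16$. Hence, for $u\in[0,1]$,

$$
\log(1+u\zeta_t)\ge u\,\frac{3\lambda Y_t^2-5\tau}{16},\qquad\log(1-u\zeta_t)\ge u\,\frac{3\tau-5\lambda Y_t^2}{16}.
$$

Summing the first inequality with $u=\omega_tM_t$ gives (8). Summing the second with $u=U_t-\omega_t$ gives (9). ∎

We also need a weighted form of the counting argument of Russo and Van Roy (2013).

**Lemma 5.** *Let $\alpha\ge1/(4T)$, $\beta\ge1$ and $\omega_1,\dots,\omega_n\in[0,1]$. Suppose that $(z_i,\theta_i)_{i\le n}$ satisfies, for every $i$,*

$$
|e_{\theta_i}(z_i)|>\alpha\qquad\text{and}\qquad\sum_{j<i}\omega_je_{\theta_i}(z_j)^2\le\beta\alpha^2 .
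$$

*Then $\sum_i\omega_i\le4\beta d$.*

*Proof.* Select each index $i$ independently with probability $\omega_i/(2\beta)$. Call $i$ *good* if it is selected and the sum of $e_{\theta_i}(z_j)^2$ over the selected $j<i$ is at most $\alpha^2$. This sum has mean at most $\alpha^2/2$, and is independent of whether $i$ is selected. By Markov's inequality, $i$ is good with probability at least $\omega_i/(4\beta)$. The good indices form an eluder sequence, so there are at most $d$ of them. Taking expectations finishes the proof. ∎

*Proof of Lemma 1.* Write $z_t=(X_t,A_t)$ and $\xi_t=L_t-\ell_t(\theta_0,A_t)$.

**Step 1: the stopping time.** Fix a regression $(\tau,\lambda)$ and a parameter $\theta\ne\theta_0$. In Steps 1 to 3, sums and products range over the rounds $t\le n$ of scale $\tau$. For those rounds, put

$$
h_t=\mathbb I\{\theta,\theta_0\in\mathcal C_t\}\,e_\theta(z_t)/\tau ,
$$

so that $h_t^2=M_t(\theta,\theta_0)\le1$.

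The scale of the round, $\omega_t$ and $h_t$ are all fixed before $L_t$ is drawn. Therefore $\prod\big(1+\frac\lambda{32}\omega_th_t\xi_t\big)$ is a nonnegative martingale in $n$ that starts at $1$. There are at most $NJ^2$ such martingales. Let $\hat T$ be the first round in which one of them reaches $e^\iota$. By Ville's maximal inequality, $\mathbb P[\hat T<\infty]\le NJ^2e^{-\iota}=\delta$.

For $n<\hat T$, taking logarithms and using $\omega_t^2\le\omega_t$ gives

$$
\sum\omega_th_t\xi_t\le\frac{32\iota}\lambda+\frac\lambda{32}\sum\omega_th_t^2\xi_t^2. \tag{10}
$$

**Step 2: the true parameter survives.** Let $n<\hat T$, and assume by induction that $\theta_0\in\mathcal C_n$. Take any other $\theta\in\mathcal C_n$. The sets are nested, so $h_t=e_\theta(z_t)/\tau$ throughout the sums. Put $\Sigma=\sum\omega_th_t^2$.

Since $\xi_t=Y_t-w_t(A_t)$ and $0\le w_t(A_t)\le\tau$, we have $\xi_t^2\le2Y_t^2+2\tau^2$. By (8) and $\lambda\tau\le1$,

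$$
\lambda\sum\omega_th_t^2\xi_t^2\le\frac{16}3\tau\Sigma+\frac{64}3\log N .
$$

Thus (10) gives $\sum\omega_th_t\xi_t\le33\iota/\lambda+\tau\Sigma/6$. The scores after round $n$ then satisfy

$$
S(\theta)-S(\theta_0)=\tau^2\Sigma-2\tau\sum\omega_th_t\xi_t\ge\frac23\tau^2\Sigma-\frac{66\tau\iota}\lambda. \tag{11}
$$

This holds in every regression, so $\theta_0$ passes all the tests (4) and belongs to $\mathcal C_{n+1}$. Every $\theta\in\mathcal C_{n+1}$ also passes them, and so has $S(\theta)-S(\theta_0)\le66\tau\iota/\lambda$. By (11),

$$
\sum\omega_te_\theta(z_t)^2\le198\,\tau\iota/\lambda\qquad\text{for all }\theta\in\mathcal C_{n+1}. \tag{12}
$$

**Step 3: one scale.** Now let $n\le\hat T$. In each round $t\le n$ of scale $\tau$, some $\theta_t\in\mathcal C_t$ has $|e_{\theta_t}(z_t)|\ge W_t/2>\tau/4$. Apply (12) to $\theta_t$ and the rounds before $t$. This verifies the hypothesis of Lemma 5 with $\alpha=\tau/4$ and $\beta=3168\,\iota/(\lambda\tau)$. Hence $\tau\sum\omega_t\le12672\,d\iota/\lambda$. Combining this with (9),

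$$
\sum U_tW_t\le\tau\sum\omega_t+\tau\sum(U_t-\omega_t)\le\frac{12672\,d\iota}\lambda+\frac53\lambda\sum U_tY_t^2+11\log N .
$$

**Step 4: all scales.** Sum the last display over the $J$ scales, keeping $\lambda$ fixed. Each round has at most one scale, and the rounds without a scale contribute at most $1$ in total. The terms not involving $Y_t$ add up to at most $D_\delta/\lambda$. ∎

### B.2 Analysis of the exponential weights: the proof of Lemma 2

We first record some properties of the policy, omitting the round index. Put

$$
\rho(a)=\min\{q(a),2\gamma\},\qquad\nu(a)=\min\{\tilde q(a),\gamma\},\qquad\mu=\max\{\tilde q(A),\gamma\}.
$$

We have $0\le1-Z\le2K\gamma\le\frac12$, $\gamma\le\mu\le Z$ and $|\mu-q(A)|\le2\gamma$. Since $U=\gamma Z/\mu$, it follows that

$$
\gamma\le U\le1,\qquad0\le\frac{q(A)U}\gamma\le3,\qquad\Big|1-\frac{q(A)U}\gamma\Big|\le1-Z+\frac{Z|\mu-q(A)|}{\mu}\le2K\gamma+2U. \tag{13}
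$$

In particular, $|c|\le4$. The definitions of $\pi$ and $U$ also give, for any function $f$ of the action,

$$
\mathbb E_t[Uf(A)]=\langle\nu,f\rangle. \tag{14}
$$

Consider the potential

$$
\Phi_t=-\frac1\eta\log\Big(\frac1N\sum_\theta\exp\Big(-\eta\sum_{s\le t}\hat\ell_s(a_s^*(\theta))\Big)\Big).
$$

By the definition of $Q_t^+$, and since $\eta/\gamma=1/8$,

$$
\Phi_t-\Phi_{t-1}=\frac1\eta\log\sum_aq(a)e^{\eta m(a)}-\frac1\eta\log\Big(1+q(A)\big(e^{-UY/8}-1\big)\Big).
$$

The first term is at least $\langle q,m\rangle$ by Jensen's inequality. For the second, use $\log(1+y)\le y$, the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$, and (13). This gives

$$
\Phi_t-\Phi_{t-1}\ge\langle q,m\rangle+\frac{q(A)U}\gamma Y-\frac38UY^2=\langle\pi,m\rangle+Y-c .
$$

On the other hand, $\Phi_0=0$ and $\Phi_n\le B+\sum_{t\le n}\hat\ell_t(a_t^*(\theta_0))$. The stopping rule ensures $\sum_{t\le n}c_t\le B+4$ throughout the run. Thus, in every round $n$ of the run,

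$$
\sum_{t\le n}\Big(\langle\pi_t,m_t\rangle+Y_t-\hat\ell_t(a_t^*(\theta_0))\Big)\le2B+4. \tag{15}
$$

Let $n$ be the smaller of $\hat T$ and the length of the run. The event $\{t\le n\}$ is determined before round $t$, and $w_t\ge0$ on this event. By (14),

$$
\mathbb E_t\hat\ell_t(a)=m_t(a)+\frac{\nu_t(a)}\gamma w_t(a)\le\ell_t(\theta_0,a).
$$

Also $\mathbb E_t[\langle\pi_t,m_t\rangle+Y_t]=\langle\pi_t,\ell_t(\theta_0,\cdot)\rangle$. Taking expectations in (15) yields $\mathbb E\sum_{t\le n}r_t(\pi_t)\le2B+4$.

The rounds after $\hat T$ add at most $T\delta\le1$ in expectation. Since $B\ge5$, the total is at most $3B$. ∎

### B.3 Analysis of the cost: the proof of Lemma 3

We keep the notation of Appendix B.2 and put $b(a)=q(a)(1-\nu(a)/\gamma)\ge0$. Given $A=a$, the residual $Y$ has mean $w(a)$ and second moment $\sigma^2(a)+w(a)^2$. By (14),

$$
\mathbb E_tc=\langle\pi-q,m+w\rangle+\langle b,w\rangle+\tfrac38H .
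$$

The vector $m+w$ differs from the gap vector $r$ by a constant, and $q=Z\pi+\chi\rho$. Therefore

$$
\mathbb E_tc\le2K\gamma\,r(\pi)-\chi\langle\rho,r\rangle+\langle b,w\rangle+\tfrac38H. \tag{16}
$$

Next, $H=\langle\nu,\sigma^2+w^2\rangle$. Using $\nu\le\gamma$, $\sigma^2\le(\sigma^2-r)_++r$ and $w^2\le w$, we get

$$
0\le\gamma V_t+\langle\nu,r\rangle+\langle\nu,w\rangle-H. \tag{17}
$$

**The mean in mode $1$.** We claim that $b\le\rho-\nu$ for every action. There are three cases.

- If $q\le2\gamma$, then $\nu=0$ and $b=q=\rho$.
- If $2\gamma<q\le3\gamma$, then $q=2\gamma+\nu$, so $b=2\gamma-\nu-\nu^2/\gamma\le\rho-\nu$.
- If $q>3\gamma$, then $b=0$ and $\rho-\nu=\gamma$.

Adding half of (17) to (16) now gives

$$
\mathbb E_tc\le2K\gamma\,r(\pi)+\tfrac12\gamma V_t+\langle\rho-\tfrac12\nu,\;w-r\rangle-\tfrac18H .
$$

Here $0\le\rho-\nu/2\le2\gamma$. Moreover, $w(a)-r(a)=\ell_t^*(\theta_0)-m(a)\le G_t$, and $G_t\ge0$. The inner product is therefore at most $2K\gamma G_t$, as required.

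**The mean in mode $\frac12$.** If $q\le2\gamma$, then $\nu=q/2$ and $b\le q$. If $q>2\gamma$, then $\nu=\gamma$ and $b=0$. In both cases $\chi\rho=\nu$ and $b\le2\nu$. Adding (17) to (16) gives

$$
\mathbb E_tc\le2K\gamma\,r(\pi)+\gamma V_t+3\langle\nu,w\rangle-\tfrac58H .
$$

The claim follows because $\mathbb E_tc'=\mathbb E_tc-3\langle\nu,w\rangle+\frac12H$.

**The fluctuations.** Let $y=c'-\langle\pi-q,m\rangle$, so that $c'-\mathbb E_tc'=y-\mathbb E_ty$. In either mode, (13) and $|Y|\le1$ give

$$
|y|\le(2K\gamma+3U)\big(|Y|+w(A)\big)\le7 .
$$

Hence $|c'-\mathbb E_tc'|\le14$. Since $K\gamma\le\frac14$ and $\gamma\le U\le1$, we also have $2K\gamma+3U\le4\sqrt{KU}$. Therefore

$$
\mathbb E_ty^2\le32K\big(H+\langle\nu,w^2\rangle\big)\le64KH .
$$

This bounds the conditional variance of $c'$. ∎

### B.4 Auxiliary results

We used the following standard form of Freedman's inequality.

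**Lemma 6.** *Let $\kappa,x>0$. Let $(\Delta_t)$ be martingale differences with $\Delta_t\le1/\kappa$ and conditional variances $v_t$. With probability at least $1-e^{-x}$, for all $n$,*

$$
\sum_{t\le n}\Delta_t\le\kappa\sum_{t\le n}v_t+\frac x\kappa .
$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\big(\kappa\sum_{t\le n}\Delta_t-\kappa^2\sum_{t\le n}v_t\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it reaches $e^x$ with probability at most $e^{-x}$. ∎
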